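# Trimmed Minimum Envelopes for Label Noise: An Asymptotically Sharp One-Eighth Limit on Wrong Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how many wrong posteriors can be tolerated when the label noise transition matrix is estimated by a smallest enclosing simplex. Lin et al. (2023) showed that a single wrong posterior can ruin such an estimate. We allow the simplex to leave out some points and ask when recovery is exact. With $K$ classes, we first prove that no inclusion-monotone metric tolerates a fraction $K/(8(K-1))$ of errors on any dataset. For deterministic clean labels the limit is $1/(2K)$. We then analyze an anchor-free example, in which each clean posterior is uniform on a random set of classes. Given $O(K^2\log K)$ samples, the trimmed minimum volume simplex recovers every invertible transition matrix under any fixed error fraction below $7/128$. It does so under any fixed fraction below $1/8$ in three settings: doubly stochastic noise below a small absolute rate, noise known to have rate at most $1/16$, and noise known to be well conditioned and sufficiently diffuse. The last setting includes symmetric noise of any fixed rate below one when $K$ is large. The constant $1/8$ is therefore asymptotically optimal. At this level the sufficiently scattered condition fails, and the proof uses a determinant inequality for parallelepipeds that contain more than half of the vertices of a cube.

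## 1 Introduction

Large training sets often contain wrong labels. Under class-dependent noise, the clean posterior $p(x)$ and the noisy posterior $\tilde g(x)$ satisfy $\tilde g(x)=T^*p(x)$ for a transition matrix $T^*$. Knowing $T^*$ allows a consistent classifier to be trained by loss correction (Patrini et al., 2017).

All noisy posteriors lie in $\mathrm{conv}(T^*)$, the convex hull of the columns of $T^*$. Many estimators therefore fit the posteriors and return the smallest simplex around them. With volume as the measure of size, anchor points can be replaced by the sufficiently scattered condition (Li et al., 2021).

Lin et al. (2023) call these methods *Minimum Geometric Envelope Operators* (MGEO). Their Proposition 1 shows that one wrong posterior among $n$ can cause an $\Omega(1)$ error. They then leave the envelope framework and propose a bilevel estimator, ROBOT. Under regularity assumptions, their Proposition 2 bounds its error by $O(1/n)$, again for one wrong posterior.

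This leaves open how robust the envelope principle itself can be. The natural repair is to let the simplex omit $m$ points. Its difficulty is that the simplex may keep the $m$ wrong points and omit $m$ correct ones. The true simplex must therefore remain the smallest after *any* $2m$ correct points are removed. We ask how large $m/n$ can be, for the best metric and the most favorable posteriors. As the number of classes grows, the answer tends to $1/8$.

**Contribution.**

- We prove a limit that holds on each individual dataset, for every strictly inclusion-monotone metric and every trimming budget. Exact recovery requires $m/n<K/(8(K-1))$ (Theorem 1).
- We give an anchor-free distribution on which trimmed minimum volume has zero error for $m/n$ up to nearly $7/128$. This holds for every $K$ and every invertible $T^*$ (Theorem 2).
- On the same distribution we reach every fraction below $1/8$, under any of three conditions on the noise (Theorem 3). One of them gives the estimator no information about $T^*$, so Theorem 1 is asymptotically sharp as stated.

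The identifiability and stability guarantees for minimum volume that we know of concern exact data or small perturbations. Appendix B discusses them.

## 2 Trimmed Minimum Geometric Envelope Operator

**Preliminaries.** Let $K\ge2$, let $\Delta$ be the probability simplex in $\mathbb R^K$, and let $\mathcal T$ be the set of matrices $T=[t_1\dots t_K]$ with columns in $\Delta$. The volume of $\mathrm{conv}(T)$ is proportional to $\mathrm{Vol}(T):=|\det T|$. The *noise rate* of $T$ is $\max_j(1-T_{jj})$. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote the largest absolute column sum and row sum. The true matrix $T^*\in\mathcal T$ is always invertible.

The clean posteriors are $p_1,\dots,p_n\in\Delta$. Fitted posteriors $g_1,\dots,g_n\in\Delta$ *have $m$ errors* if $g_k=T^*p_k$ for all but at most $m$ indices. The positions and values of the errors are arbitrary. The case $m=1$ is equation 4 of Lin et al. (2023).

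### 2.1 Trimmed MGEO and its limitation

**Definition 1** (Trimmed MGEO). *Given a metric $\mathcal M$, a feasible set $\mathcal F\subseteq\mathcal T$ and a budget $q$, the trimmed MGEO solves*

$$\min_{T\in\mathcal F}\ \mathcal M(T)\quad\text{s.t.}\quad \#\{k:g_k\notin\mathrm{conv}(T)\}\le q. \tag{1}$$

*It tolerates $m$ errors on $(T^*,p_1,\dots,p_n)$ if, for every input with $m$ errors, a minimizer exists and every minimizer is a column permutation of $T^*$.*

Taking $q=0$ and $\mathcal F=\mathcal T$ gives the original MGEO. We call $\mathcal M$ *monotone* if $\mathrm{conv}(T)\subsetneq\mathrm{conv}(T')$ implies $\mathcal M(T)<\mathcal M(T')$ for invertible $T,T'$. This is a qualitative form of Assumption 3(b) of Lin et al. (2023), and volume satisfies it.

**Theorem 1** (Limit of all envelopes). *Let $\mathcal M$ be monotone, $\mathcal F=\mathcal T$ and $\mathrm{conv}(T^*)\ne\Delta$. Let $p_1,\dots,p_n$ be arbitrary, with $s$ nonzero entries on average. If (1) tolerates $m$ errors for some budget $q$, then*

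$$\frac mn<\frac{s(K-s)}{2K(K-1)}\le\frac{K}{8(K-1)}. \tag{2}$$

See Appendix A.1 for the proof. If the clean labels are deterministic, every point is an anchor point and $s=1$. The limit is then $1/(2K)$, or $0.5\%$ for 100 classes. A tolerance independent of $K$ requires posteriors that, on average, involve a constant fraction of the classes and exclude another constant fraction.

## 3 Reaching the Limit with Minimum Volume

### 3.1 Methods

We use the *trimmed minimum volume operator*, which is (1) with $\mathcal M=\mathrm{Vol}$ and $q=m$. The bound (2) is largest at $s=K/2$, which suggests the following data.

**Example 1 (subset posteriors).** Draw $x$ uniformly from $\{0,1\}^K\setminus\{0\}$ and set $p=x/\|x\|_1$. Thus $p$ is uniform on a random nonempty set of classes. A sample of size polynomial in $K$ contains no anchor point, with probability tending to one as $K\to\infty$.

The operator is not told this distribution. Adding arbitrary further clean posteriors does not reduce the number of errors tolerated in the theorems below, since the proofs only need the $n$ sampled ones.

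### 3.2 Theoretical analysis

**Assumption 1.** *Fix $\gamma\in(0,1/8)$ and $\delta\in(0,1)$. The $p_k$ are independent subset posteriors, and*

$$n\ge C\,\frac{K^2\log K+\log(1/\delta)}{\gamma^2},$$

*where $C$ is a sufficiently large absolute constant.*

All results in this section hold on one event of probability at least $1-\delta$. This event depends only on the $p_k$.

**Theorem 2** (Arbitrary noise). *Suppose Assumption 1 holds, $\mathcal F=\mathcal T$ and $m\le(7/128-\gamma)n$. Then the trimmed minimum volume operator tolerates $m$ errors for every invertible $T^*$.*

See Appendix A.3 for the proof. It combines the usual sufficient scattering argument with a sharp anti-concentration inequality of Hollom and Portier (2025).

**Remark 1.** Sufficient scattering cannot give a larger constant on this example. It requires $\|a\|_2\le a^\top\mathbf 1$ for every $a$ that is nonnegative on the data. For $K\ge6$, the vector $a=(1,1,1,1,-1,-1,0,\dots,0)$ violates this inequality. Yet $a^\top x\ge0$ on all but $7/64$ of the cube. Once $2m/n$ passes $7/64$, the points that (1) must enclose need not be sufficiently scattered.

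Our main result shows that recovery continues well past this point.

**Theorem 3** (Optimal tolerance). *There is an absolute constant $\theta_0>0$ with the following property. Suppose Assumption 1 holds and $m\le(1/8-\gamma)n$. Then the trimmed minimum volume operator tolerates $m$ errors in each of these cases.*

*(a) No side information: $\mathcal F=\mathcal T$, and $T^*$ is doubly stochastic with noise rate at most $\theta_0$.*

*(b) Bounded noise: $\mathcal F$ consists of the matrices in $\mathcal T$ with noise rate at most $1/16$, and $T^*\in\mathcal F$.*

*(c) Diffuse noise: for some $\lambda\in(0,1)$, $\mathcal F$ consists of the matrices in $\mathcal T$ whose singular values lie in $[\lambda,1/\lambda]$ and whose rows each have off-diagonal Euclidean norm at most $\lambda^3\gamma^2/16000$, and $T^*\in\mathcal F$.*

Case (a) includes symmetric and pair-flip noise of small rate. Case (c) includes symmetric noise of any fixed rate $\eta<1-\lambda$ once $K$ is large. Indeed, its singular values are then $1$ and $1-\eta K/(K-1)$, and its off-diagonal row norm is $\eta/\sqrt{K-1}$.

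The proof is in Appendices A.4–A.6. A competing simplex contains more than three quarters of the subset posteriors. Intersecting its cone with a reflected copy gives a parallelepiped that contains more than half of the vertices of a cube. We need to show that this parallelepiped is at least as large as the cube, with no loss in the constant.

We expand its log-determinant over closed walks. Counting vertices in subcubes of dimension at most four controls the long walks by walks of length two. Up to terms that can be absorbed, those have the favorable sign. A stopping-time argument then excludes ties.

The threshold is also sharp for the example itself.

**Corollary 1** (Failure beyond one eighth). *Suppose Assumption 1 holds, $\mathcal F=\mathcal T$ and $m\ge(1/8+2^{-K}+\gamma)n$. For every $T^*$ there is an input with $m$ errors on which every output of the trimmed minimum volume operator has volume at most $\mathrm{Vol}(T^*)/2$.*

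Exact fitted values at the remaining points are not essential.

**Corollary 2** (Small errors everywhere). *In the setting of Theorem 2 or 3, suppose only that $\|g_k-T^*p_k\|_2\le\zeta$ for all but $m$ indices. In (1), count a point as enclosed if it is within $\zeta$ of $\mathrm{conv}(T)$. Then every minimizer is within Frobenius distance $\omega(\zeta)$ of a column permutation of $T^*$, where $\omega(\zeta)\to0$ as $\zeta\to0$. The function $\omega$ depends on $K,T^*,\mathcal F,\gamma$, but not on $n$ or the input.*

Both corollaries are proved in Appendix A.7. Table 1 summarizes the comparison.

Table 1: Robustness to wrong posteriors. The first two rows are the results stated by Lin et al. (2023).

| Method | Wrong posteriors | Outcome | Conditions |
|---|---|---|---|
| MGEO | $1$ | error $\Omega(1)$ | their Assumption 3 |
| ROBOT | $1$ | error $O(1/n)$ | their Assumption 4 |
| Trimmed volume | $(7/128-\gamma)n$ | exact | Assumption 1 |
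| Trimmed volume | $(1/8-\gamma)n$ | exact | Assumption 1 and (a), (b) or (c) |
| Any monotone trimmed MGEO | $\ge nK/(8(K-1))$ | not exact | any posteriors, $\mathrm{conv}(T^*)\ne\Delta$ |

## 4 Conclusion

We determined the asymptotic limit on the robustness of trimmed minimum envelopes. It is one eighth of the posteriors, and volume attains it without anchor points. For deterministic clean labels, the tolerance instead vanishes as the number of classes grows.

The positive results concern global minimizers on a specific distribution, and we give no efficient algorithm. Theorem 1 concerns envelope operators and does not bound other estimators such as ROBOT. For general $T^*$ with $\mathcal F=\mathcal T$, we have not closed the gap between $7/128$ and $1/8$.

## A Proofs

### A.1 Proof of Theorem 1

We may assume $m\le n$. If $q<m$, placing $m$ points outside $\mathrm{conv}(T^*)$ makes $T^*$ infeasible. So assume $q\ge m$.

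For $i\ne j$, let $C_{ij}=\{k:p_k[i]=0<p_k[j]\}$. If $p_k$ has $s_k$ nonzero entries, concavity gives

$$\sum_{i\ne j}|C_{ij}|=\sum_k s_k(K-s_k)\le ns(K-s).$$

If the first inequality in (2) fails, some pair therefore has $|C_{ij}|\le2m$.

Let $T_\alpha$ be $T^*$ with column $j$ replaced by $(1-\alpha)t_j^*+\alpha t_i^*$, where $0<\alpha<1$. Then $\mathrm{conv}(T_\alpha)\subsetneq\mathrm{conv}(T^*)$. Also $T^*p=T_\alpha p'$, where

$$p'[j]=\frac{p[j]}{1-\alpha},\qquad p'[i]=p[i]-\frac{\alpha}{1-\alpha}p[j], \tag{3}$$

and the other entries are unchanged. For small $\alpha$, $T_\alpha$ thus encloses $T^*p_k$ for every $k\notin C_{ij}$.

Move $\min(m,|C_{ij}|)$ of the points in $C_{ij}$ to $t_i^*$. At most $m$ points remain outside $\mathrm{conv}(T_\alpha)$, so $T_\alpha$ is feasible. Its metric is smaller than that of every column permutation of $T^*$. The second inequality in (2) follows from $s(K-s)\le K^2/4$. $\square$

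### A.2 Reduction to the cube

For a real $K\times K$ matrix $A$, define

$$\mathrm{miss}(A)=2^{-K}\,\#\{x\in\{0,1\}^K:Ax\not\ge0\}.$$

The sets $\{x:Ax\ge0\}$ are intersections of $K$ halfspaces and have VC dimension $O(K^2\log K)$ (Blumer et al., 1989). For a class of VC dimension $d$, a sample of size $O((d+\log(1/\delta))/\gamma^2)$ estimates all probabilities within $\gamma$, with probability at least $1-\delta$ (Talagrand, 1994). We work on this event for the sampled vectors $x_k$.

Call $T\in\mathcal F$ a *competitor* if $\mathrm{Vol}(T)\le\mathrm{Vol}(T^*)$ and $T$ encloses all but $2m$ of the points $T^*p_k$. The matrix $T^*$ is feasible in (1), and every feasible matrix of no larger volume is a competitor. To prove Theorems 2 and 3, it suffices to show that every competitor is a column permutation of $T^*$.

A competitor is invertible. Otherwise all but $2m$ of the $x_k$ would lie in a linear hyperplane. Such a hyperplane has the form $\{Ax\ge0\}$ and misses at least half of the cube, whereas $2m/n+\gamma<1/2$.

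Set $A=T^{-1}T^*$. Since $T^*p\in\mathrm{conv}(T)$ exactly when $Ap\ge0$, we obtain

$$\mathbf 1^\top A=\mathbf 1^\top,\qquad|\det A|\ge1,\qquad\mathrm{miss}(A)\le 2m/n+\gamma\le1/4-\gamma. \tag{4}$$

Including $x=0$ in the definition of $\mathrm{miss}$ only lowers the missed fraction.

Let $b=A\mathbf 1$ and write $\varepsilon=2x-\mathbf 1$. Then $Ax\ge0$ means $A\varepsilon\ge-b$. Applying this to both $\varepsilon$ and $-\varepsilon$ shows that

$$X=\{\varepsilon\in\{\pm1\}^K:\ |(A\varepsilon)_i|\le b_i\text{ for all }i\}$$

has density at least $1/2+2\gamma$. For each $j$, the set $X$ therefore contains two points differing only in coordinate $j$. Hence $|A_{ij}|\le b_i$, and so $b_i>0$. By (4) and the AM–GM inequality,

$$\sum_i b_i=K,\qquad\prod_i b_i\le1,\quad\text{with equality only if }b=\mathbf 1. \tag{5}$$

### A.3 Proof of Theorem 2

Hollom and Portier (2025) proved that $\Pr(|a^\top\varepsilon|\ge\|a\|_2)\ge7/32$ for every real vector $a$, where $\varepsilon$ has independent uniform signs. By symmetry, $\Pr(a^\top\varepsilon\le-\|a\|_2)\ge7/64$.

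Here (4) gives $\mathrm{miss}(A)<7/64$. Each row $A_i$ must therefore satisfy $\|A_i\|_2\le b_i$. Hadamard's inequality and (5) give

$$1\le|\det A|\le\prod_i\|A_i\|_2\le\prod_i b_i\le1.$$

Thus $b=\mathbf 1$ and $A$ is orthogonal.

For $\varepsilon\in X$, the vector $A\varepsilon$ lies in $[-1,1]^K$ and has squared norm $K$. It is therefore a sign vector. Comparing two points of $X$ that differ only in coordinate $j$ shows that column $j$ of $A$ is integral. An integral orthogonal matrix with column sums one is a permutation matrix. $\square$

### A.4 A determinant inequality for half of the cube

Suppose $A$ has positive diagonal. Define

$$N_{ij}=A_{ij}/A_{ii}\ \ (j\ne i),\qquad N_{ii}=0,\qquad\beta_i=b_i/A_{ii}-1\ge0.$$

Every $\varepsilon\in X$ satisfies

$$\varepsilon_i(N\varepsilon)_i\le\beta_i\quad\text{for all }i, \tag{6}$$

and

$$\det A=\Big(\prod_i b_i\Big)\frac{\det(I+N)}{\prod_i(1+\beta_i)}. \tag{7}$$

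We call a matrix *acyclic* if the directed graph of its nonzero entries has no cycle.

**Lemma 1.** *Let $N$ have zero diagonal and let $\beta\ge0$. Suppose (6) holds for more than half of all sign vectors. If $J\subseteq[K]$ and $\|N_{JJ}\|_1\le1/6$, then*

$$0<\det(I+N_{JJ})\le\prod_{i\in J}(1+\beta_i).$$

*Equality on the right requires that $\beta_i=0$ for all $i\in J$ and that $N_{JJ}$ be acyclic.*

*Proof.* Let $\nu=1/6$, and let $H=|N_{JJ}|$ entrywise. Put $\bar\beta_i=\min(\beta_i,1)$ and $B=\sum_{i\in J}\bar\beta_i$.

**Step 1: forbidden configurations.** For $S\subseteq J$ and distinct $i,j\in S$, call the edge $(i,j)$ *dominant in $S$* if

$$H_{ij}>\bar\beta_i+\sum_{k\in S\setminus\{i,j\}}H_{ik}. \tag{8}$$

In that case $\bar\beta_i<1$, so $\bar\beta_i=\beta_i$.

Fix the signs outside $S$ so that more than half of the resulting subcube satisfies (6). Let $Y$ be this part of the subcube. If $(i,j)$ is dominant, then $Y$ omits one of the two values of $(\varepsilon_i,\varepsilon_j)$ with $\varepsilon_i\varepsilon_j=\mathrm{sign}\,N_{ij}$. Indeed, suppose $\varepsilon,\varepsilon'\in Y$ take these two values, and put $d=(\varepsilon-\varepsilon')/2$. This vector is supported on $S$. Averaging (6) for the two points gives

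$$\beta_i\ge d_i(Nd)_i\ge H_{ij}-\sum_{k\in S\setminus\{i,j\}}H_{ik},$$

contrary to (8).

Each configuration below therefore has an edge that is not dominant in the configuration's vertex set.

1. *A two-cycle with $N_{ij}N_{ji}<0$.* Two dominant edges would exclude two different points out of four.
2. *A directed triangle.* Three dominant edges would exclude three edges of the 3-cube in different directions. These cover at least four of its eight vertices, since the cube has no triangle.
3. *A directed path $i\to j\to k\to l$ on distinct vertices.* Suppose all three edges are dominant. The restrictions from the first and last leave nine points, which realize all four values of $(\varepsilon_j,\varepsilon_k)$. The middle restriction then leaves at most eight points out of sixteen.

**Step 2: closed walks.** Give a walk the product of its entries of $H$ as its weight, and let $w_\ell=\mathrm{tr}\,H^\ell$. The walks of length $a$ ending at a fixed vertex have total weight at most $\nu^a$. Consequently, the walks of length $\ell$ whose last $c$ steps form a closed walk have total weight at most $\nu^{\ell-c}w_c$.

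By configuration 1, $N_{ij}N_{ji}<0$ implies $H_{ij}H_{ji}\le\bar\beta_iH_{ji}+\bar\beta_jH_{ij}$. The sum of these products over ordered pairs is at most $2\nu B$. Hence

$$\mathrm{tr}\,N_{JJ}^2\ge w_2-4\nu B. \tag{9}$$

Set $U=w_2+\nu B$. By configuration 2 and cyclic symmetry,

$$w_3\le3\sum_{i,j,k}(\bar\beta_i+H_{ik})H_{jk}H_{ki}\le3\nu U. \tag{10}$$

Now let $\ell\ge4$, and classify closed walks by their first four vertices $i_0,i_1,i_2,i_3$. If these are not distinct, then $i_0=i_2$, $i_1=i_3$ or $i_0=i_3$. Such walks contribute at most $2\nu^{\ell-2}w_2+\nu^{\ell-3}w_3$.

Otherwise, configuration 3 gives an edge $(i_r,i_{r+1})$, with $r\in\{0,1,2\}$, whose weight is at most the right side of (8). The remaining edges form a walk of length $\ell-1$ from $i_{r+1}$ to $i_r$. For each $r$, the term $\bar\beta_{i_r}$ thus contributes at most $\nu^{\ell-1}B$. A term $H_{i_ri_u}$ extends this walk by one step to a vertex it has already visited. It closes a walk of length $c$ as follows.

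| $(r,u)$ | $(0,2)$ | $(0,3)$ | $(1,3)$ | $(1,0)$ | $(2,1)$ | $(2,0)$ |
|---|---|---|---|---|---|---|
| $c$ | $\ell-1$ | $\ell-2$ | $\ell-1$ | $2$ | $2$ | $3$ |

Each such term contributes at most $\nu^{\ell-c}w_c$. Adding all contributions and using (10),

$$\begin{aligned}w_\ell&\le3\nu^{\ell-1}B+4\nu^{\ell-2}w_2+2\nu^{\ell-3}w_3+2\nu w_{\ell-1}+\nu^2w_{\ell-2}\\&\le10\nu^{\ell-2}U+2\nu w_{\ell-1}+\nu^2w_{\ell-2}.\end{aligned}$$

In particular, $w_4\le17\nu^2U$. The bound $w_\ell\le2(3\nu)^{\ell-2}U$ thus holds for $\ell=2,3,4$. It follows for $\ell\ge5$ by induction, since $10+14\cdot3^{\ell-4}\le18\cdot3^{\ell-4}$. Therefore

$$\sum_{\ell\ge3}\frac{w_\ell}{\ell}\le\frac U6+\frac U4\sum_{\ell\ge4}2\cdot2^{-(\ell-2)}=\frac{5U}{12}. \tag{11}$$

**Step 3: the determinant.** Since $\|N_{JJ}\|_1<1$, the determinant is positive and its logarithm has the usual trace expansion. The linear term vanishes. By (9) and (11),

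$$\log\det(I+N_{JJ})\le-\frac{w_2}{2}+2\nu B+\frac{5U}{12}\le-\frac{w_2}{12}+\frac B2.$$

On the other hand, $\sum_{i\in J}\log(1+\beta_i)\ge B\log2$. This proves the inequality. Equality forces $B=w_2=0$. Then $U=0$ and every $w_\ell$ vanishes, so $N_{JJ}$ is acyclic. $\square$

### A.5 Excluding nearby competitors

**Lemma 2** (Ties). *Let $A$ satisfy (4) and have positive diagonal. If $\beta=0$ and $N$ is acyclic, then $A=I$.*

*Proof.* Here $\det(I+N)=1$. By (5) and (7), $b=\mathbf 1$. Thus $A=I+N$ and $\mathbf 1^\top N=0$.

Suppose $N\ne0$, and let $x$ be uniform on $\{0,1\}^K$. With probability at least $1/2$, $Nx\ne0$. On that event $Nx$ has a negative entry, because its entries sum to zero.

Order the coordinates so that $(Nx)_i$ depends only on earlier coordinates. Let $\tau$ be the first index at which $Nx$ is negative, if there is one. The event $\{\tau=i\}$ is independent of $x_i$. If also $x_i=0$, then $(Ax)_i<0$. Hence $\mathrm{miss}(A)\ge\frac12\cdot\frac12$, contradicting (4). $\square$

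**Proposition 1.** *Let $A$ satisfy (4) and have positive diagonal. Then $A=I$ if either*

*(i) $\|N\|_1\le1/6$, or*

*(ii) every row $N_i$ has Euclidean norm at most $\rho:=\gamma^2/2000$.*

*Proof.* In case (i), equations (4), (5) and (7) force equality in Lemma 1 with $J=[K]$. Lemma 2 then applies.

For case (ii), let

$$L=\{i:\beta_i<\gamma\|N_i\|_2/24\},\qquad R=[K]\setminus L.$$

We first bound $|L|$ independently of $K$. For $i\in L$, put $u_i=N_i/\|N_i\|_2$ and $Z_i=\varepsilon_i\langle u_i,\varepsilon\rangle$.

We have $\Pr(|Z_i|\le1/6)\le1/2$. If an entry of $u_i$ exceeds $1/6$ in absolute value, this follows by flipping the corresponding sign. Otherwise the Berry–Esseen inequality, with constant one, bounds the probability by $1/(3\sqrt{2\pi})+2/6<1/2$.

Since $X$ has density at least $1/2+\gamma$, it follows that $\mathbb E[1_X|Z_i|]\ge\gamma/6$. On $X$, (6) gives $Z_i\le\gamma/24$, and so $-Z_i\ge|Z_i|-\gamma/12$. The products $\varepsilon_i\varepsilon_j$ with $i<j$ are orthonormal, and each occurs in at most two of the $Z_i$. Thus

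$$\frac{\gamma|L|}{12}\le\mathbb E\Big[-1_X\sum_{i\in L}Z_i\Big]\le\Big(\mathbb E\Big[\sum_{i\in L}Z_i\Big]^2\Big)^{1/2}\le\sqrt{2|L|}.$$

So $|L|\le288/\gamma^2$. In particular, $\|N_{LL}\|_1\le|L|\rho<1/6$, and Lemma 1 applies to $L$.

The submatrix of $N$ formed by the rows in $L$ has spectral norm at most $\sqrt{|L|}\rho\le17\gamma/2000$. Therefore $V=(I+N_{LL})^{-1}N_{LR}$ has spectral norm at most $\gamma/100$. For $i\in R$, row $i$ of the Schur complement $I+N_{RR}-N_{RL}V$ has Euclidean norm at most

$$\sqrt{1+\|N_i\|_2^2}+\frac{\gamma\|N_i\|_2}{100}\le1+\frac{\gamma\|N_i\|_2}{48}\le1+\frac{\beta_i}{2}.$$

By Hadamard's inequality and Lemma 1,

$$|\det(I+N)|\le\prod_{i\in L}(1+\beta_i)\prod_{i\in R}(1+\beta_i/2).$$

Equations (4), (5) and (7) now force $\beta_i=0$ on $R$, and equality in Lemma 1 on $L$. The first conclusion gives $N_i=0$ for $i\in R$. The second gives $\beta_i=0$ on $L$ and makes $N_{LL}$ acyclic. Hence $N$ is acyclic, and Lemma 2 applies. $\square$

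### A.6 Proof of Theorem 3

Let $T$ be a competitor and $A=T^{-1}T^*$.

**Case (b).** We have $\|T-T^*\|_1\le1/8$ and $\|T-I\|_1\le1/8$. Thus $\|T^{-1}\|_1\le8/7$ and $\|A-I\|_1\le1/7$. It follows that $A_{ii}\ge6/7$ and $\|N\|_1\le1/6$. Apply Proposition 1(i).

**Case (c).** Put $\rho_0=\lambda^3\gamma^2/16000$. Every row of $T$ or $T^*$ has norm at least $\lambda$, so the diagonal entries of both are at least $\lambda/2$. Also, $A$ has spectral norm at most $\lambda^{-2}$. Row $i$ of the identity $TA=T^*$ gives

$$T_{ii}A_i=T^*_{ii}e_i^\top+r_i,\qquad\|r_i\|_2\le\rho_0(1+\lambda^{-2})\le\lambda\gamma^2/8000.$$

Hence $T_{ii}A_{ii}\ge\lambda/4$ and $\|N_i\|_2\le\gamma^2/2000$. Apply Proposition 1(ii).

**Case (a).** Write $\theta=\theta_0$. All implied constants below are absolute, and $\theta$ is chosen sufficiently small. Define

$$\bar A=\mathrm{diag}(b)^{-1}A,\qquad W=T\,\mathrm{diag}(b).$$

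Then $W\ge0$, $W\bar A=T^*$ and $W\mathbf 1=T^*\mathbf 1=\mathbf 1$. The column sums of $W$ are the $b_j$.

*Step 1: matching the classes.* For $\varepsilon\in X$, let $y=\bar A\varepsilon\in[-1,1]^K$. Then

$$\sum_jW_{ij}|y_j-\varepsilon_i|=1-\varepsilon_i(T^*\varepsilon)_i\le2\theta. \tag{12}$$

We construct a probability measure $\pi$ on $X$ with $\pi(\varepsilon_i\ne\varepsilon_j)\ge1/5$ for all $i\ne j$. For two different unordered pairs of coordinates, both pairs agree on exactly a quarter of the cube. This is less than half of $X$. Under the uniform measure on $X$, at most one pair therefore disagrees with probability at most $1/4$. If there is such a pair, some point of $X$ separates it, because $X$ has density above $1/2$. Mixing in this point with weight $1/5$ gives $\pi$.

The functions $\varepsilon_i$ are thus at least $2/5$ apart in $L^1(\pi)$. By (12), each is within $2\theta$ of some $y_j$. For small $\theta$, these indices $j$ are distinct. Permute the columns of $T$ so that $y_i$ is matched to $\varepsilon_i$. This preserves (4) and $X$.

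For $j\ne i$, the distance from $y_j$ to $\varepsilon_i$ is now at least $2/5-2\theta$. So (12) gives $1-W_{ii}=O(\theta)$. Since $\bar A=W^{-1}T^*$,

$$\|W-I\|_\infty=O(\theta),\qquad\|\bar A-I\|_\infty=O(\theta). \tag{13}$$

*Step 2: counting the large columns.* Lemma 1 needs column sums, whereas (13) controls row sums. Let $h_j=\max(b_j-51/50,0)$, and let $G=|I-W|$ entrywise. Column $j$ of $G$ has sum

$$b_j-1+2(1-W_{jj})\le1/25+h_j.$$

Set $v^\top=\mathbf 1^\top\sum_{\ell\ge1}G^\ell$. The series converges by (13), and

$$v^\top\le\tfrac1{25}(\mathbf 1^\top+v^\top)+h^\top(I-G)^{-1}.$$

Hence $v\le\mathbf 1/24+f$ for a vector $f\ge0$ with $\|f\|_1\le2\|h\|_1$.

Now $\bar A-I=(W^{-1}-I)T^*+(T^*-I)$. Its $j$th absolute column sum is therefore at most

$$1/24+(f^\top T^*)_j+2\theta.$$

Let $R=\{j:(f^\top T^*)_j>1/10\}$ and $J=[K]\setminus R$. Since $T^*\mathbf 1=\mathbf 1$, we have $|R|\le20\|h\|_1$. Moreover $N_{ij}=\bar A_{ij}/\bar A_{ii}$ for $i\ne j$, and $1/24+1/10<1/6$. So (13) gives $\|N_{JJ}\|_1\le1/6$ for small $\theta$.

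*Step 3: the determinant.* Since $\bar A_{ii}=1/(1+\beta_i)$, Lemma 1 gives $0<\det\bar A_{JJ}\le1$. By (13), the Schur complement of $\bar A_{JJ}$ is within $O(\theta)$ of the identity in $\|\cdot\|_\infty$. Hence $|\det\bar A|\le\exp(O(\theta)|R|)$.

The function $z-1-\log z$ is nonnegative, and its derivative is at least $1/51$ for $z\ge51/50$. By (5),

$$\log\prod_jb_j=-\sum_j(b_j-1-\log b_j)\le-\|h\|_1/51.$$

Combining these bounds,

$$0\le\log|\det A|\le\big(O(\theta)-1/51\big)\|h\|_1.$$

For small $\theta$ this forces $h=0$. Then $R$ is empty and $\|N\|_1\le1/6$. Proposition 1(i) gives $A=I$. $\square$

### A.7 Proofs of the corollaries

*Proof of Corollary 1.* The event $x[1]=0$, $x[2]=1$ is the complement of the halfspace $x[1]\ge x[2]$. Its probability is $2^{K-2}/(2^K-1)\le1/4+2^{-K}$. On the event of Appendix A.2, we therefore have $|C_{12}|\le2m$.

Every subset posterior outside $C_{12}$ satisfies $p[1]\ge p[2]$. By (3), the construction in Appendix A.1 works with $\alpha=1/2$. The resulting feasible matrix has volume $\mathrm{Vol}(T^*)/2$. $\square$

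*Proof of Corollary 2.* The matrix $T^*$ is feasible, and $\mathcal F$ is compact. Suppose the claim fails. Then there are $\zeta_r\to0$, samples in the event of Appendix A.2, and corresponding minimizers $T_r$ that stay a fixed distance from all column permutations of $T^*$.

Let $Y_r$ be the set of subset posteriors $p$ for which $T^*p$ is within $2\zeta_r$ of $\mathrm{conv}(T_r)$. It contains all but $2m_r$ points of the $r$th sample, where $m_r$ is that sample's budget. There are only finitely many possible sets $Y_r$. Pass to a subsequence on which $Y_r=Y$ is constant and $T_r\to T\in\mathcal F$.

Then $T$ encloses $T^*p$ for all $p\in Y$, and $\mathrm{Vol}(T)\le\mathrm{Vol}(T^*)$. So $T$ is a competitor for each sample in the subsequence. It must be a column permutation of $T^*$, a contradiction. $\square$

## B Related Work

**Transition matrix estimation.** The MGEO framework and the single-error model are due to Lin et al. (2023). Patrini et al. (2017) already use a high percentile in place of a maximum when selecting anchor points. Nguyen et al. (2024) study instance-dependent outliers. They point out that one annotator is insufficient in their model and obtain identifiability from several annotators. Our guarantees rely instead on redundancy among the clean posteriors, and do not require finding every outlier.

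**Minimum volume factorization.** Fu et al. (2015) and Lin et al. (2015) prove identifiability under sufficient scattering, and Li et al. (2021) bring it to label noise. The Hadamard and AM–GM step in Appendix A.3 comes from this literature. Barbarino et al. (2025) prove stability under an expanded scattering condition when every point is slightly perturbed. Fu et al. (2016) give an algorithm that downweights outliers. For dictionary learning, Gribonval et al. (2014) establish local minima near the truth in the presence of outliers. Theorems 2 and 3 concern exact global minimizers under a constant fraction of arbitrary replacements.

**Trimming and necessary conditions.** Minimizing volume over sets that cover most of the data goes back to the minimum volume ellipsoid of Rousseeuw (1985). The condition $C_{ij}\ne\emptyset$ is the necessary condition of Laurberg et al. (2008) for uniqueness of nonnegative factorizations; see also Krone and Kubjas (2019). Theorem 1 combines their perturbation with the averaging argument behind the Plotkin bound for codes.

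**Determinants and discrepancy.** A set containing more than half of a cube has a difference vector with every prescribed support. The matrix $\mathrm{diag}(b)^{-1}A$ of Appendix A.2 therefore has hereditary discrepancy at most one. For an integral matrix, the theorem of Ghouila-Houri (1962) would bound its determinant by one. For real matrices, the bound of Lovász et al. (1986) gives $2^K$. Exact recovery needs the bound one, which Lemma 1 supplies in a neighborhood of the identity whose radius does not depend on $K$.
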